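# Convex envelopes of sums: a classification of the sum decomposable families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex functions are commonly relaxed by replacing each term with its convex envelope. In this paper we determine the families of terms for which this relaxation is exact however the terms are combined. The terms are arbitrary continuous real valued functions whose arguments range over finite dimensional compact convex sets. Exactness holds if and only if each of these sets has a triangulation, possibly infinite, with linearly ordered vertices, such that the envelope of every term is its interpolant on the staircase triangulation of the product. The maximal families of edge-concave terms on the powers of a polytope are enumerated. For real analytic terms on unit cubes, not all separable, exactness on every subbox is shown to hold precisely when the terms are all convex, or are all edge-concave and submodular for a common linear order of the interval.

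## 1. Introduction

A branch and bound algorithm for global optimization needs a convex underestimator of the objective at every node. The convex envelope is the best choice, but it is rarely available for a function of many variables. In practice the function is split into small terms and their envelopes are added. This paper describes the classes of terms for which that step loses nothing.

Fix a collection of nonempty compact convex subsets of Euclidean spaces, called *domains*. Equal sets may be listed as different domains. A *term* is a continuous real valued function on a finite product of domains. Its convex envelope over a set $Z$ is written $\operatorname{convenv}(f,Z)$, or $\check f$ when $Z$ is the whole set on which $f$ is defined. Given a family $\Gamma$ of terms, a *$\Gamma$-sum* is a function

$$F(x_1,\dots,x_n)=\sum_{j=1}^m f_j(x_{S_j}).$$

Here each variable $x_i$ ranges over a domain, the $f_j\in\Gamma$ may be repeated, and $x_{S_j}$ is a list of distinct variables whose domains match the arguments of $f_j$. We call $\Gamma$ *sum decomposable* if every $\Gamma$-sum satisfies

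$$\check F(x)=\sum_{j=1}^m \check f_j(x_{S_j}). \tag{1}$$

Equivalently, the termwise relaxation gives the global minimum of $F+\ell$ for every $\Gamma$-sum $F$ and every linear function $\ell$.

Several results concern equation (1) for a given sum. Rikun (1997) proved it for functions with vertex polyhedral envelopes that share only a variable ranging over a simplex. Meyer and Floudas (2005) replaced the simplex by a polytope with a triangulation common to the summands, and proposed extending their analysis to more general functional forms. Tardella (2008) showed that vertex polyhedral envelopes add exactly when their sum is again vertex polyhedral. Tawarmalani (2010) studied functions whose envelopes are attained by common convex combinations. For bilinear functions, exactness is decided by a parity condition on cycles (Boland et al., 2017).

A number of sum decomposable families are also known. The convex functions form one. Another consists of the vertex polyhedral functions that are submodular on the vertices of a cube, whose envelopes are Lovász extensions (Lovász, 1983; Tawarmalani et al., 2013). Others arise from $L^\natural$-convexity (Murota, 2003), bisubmodularity (Qi, 1988) and skew bisubmodularity (Huber and Krokhin, 2014). Staircase triangulations give envelopes over products of simplices (He and Tawarmalani, 2022), and Hirai (2018) develops discrete convexity on oriented graph structures. Each of these families comes from a sufficient condition.

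Our main result, Theorem 1, shows that a single mechanism accounts for every sum decomposable family. Each domain is triangulated, its vertices are ordered, and all variables are rounded to vertices by one common threshold. No smoothness, polyhedrality or general position is assumed. The theorem concerns families, and an individual sum can satisfy (1) without this structure.

Some of our tools come from valued constraint satisfaction. Closing a family under partial minimization, fixing variables by penalties, and studying a graph of two-element minimizing sets are techniques used by Kolmogorov and Živný (2013) and Thapper and Živný (2016). The latter characterize, on finite sets, the exactness of a stronger relaxation in which the terms agree on entire marginal distributions. Wald and Globerson (2014) and Ruozzi (2015) study that relaxation for continuous variables. In (1) the terms need only agree on means, and the domains may be arbitrary convex bodies.

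Section 2 treats a single shared variable and gives a converse to the common triangulation condition. Section 3 contains the classification. Polytopes and hyperrectangles are considered in Section 4, and conclusions are drawn in Section 5.

## 2. Geometry of common triangulations

All measures are Borel probability measures. If $f$ is continuous on a compact set $Z$ and $x\in\operatorname{conv}(Z)$, then

$$\check f(x)=\min\Big\{\int f\,d\mu:\ \mu \text{ is a measure on } Z \text{ with barycenter } x\Big\}.$$

A minimizing measure is called *optimal* for $f$ at $x$. By Carathéodory's theorem there is one with finite support. The function $\check f$ is closed and convex. We use four standard facts, the first three of which follow directly from this formula (see also Rockafellar, 1970).

- **(E1)** Taking envelopes is 1-Lipschitz in the uniform norm. It commutes with nonnegative scaling, addition of affine functions, and introduction of dummy variables.
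- **(E2)** If $u(x)=\min_y f(x,y)$, then $\check u(x)=\min_y\check f(x,y)$.
- **(E3)** If the envelope of a sum equals the sum of the envelopes at $x$, then a measure optimal for the sum at $x$ is optimal for each summand.
- **(E4)** Two closed proper convex functions are equal if they have the same infimum after the addition of any linear function.

A *triangulation* of a compact convex set $X$ is a collection $T$ of affinely independent subsets of $X$, closed under taking nonempty subsets, such that the relative interiors of their convex hulls partition $X$. It may be infinite. For instance, the collection of all singletons is a triangulation. The member of $T$ corresponding to a point $x$ is the *carrier* of $x$.

Let $K$ be compact with $\operatorname{conv}(K)=X$. Let $\mathcal U$ be a uniformly closed convex cone of continuous functions on $K$ that contains the affine functions and satisfies

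$$\operatorname{convenv}(u+v,K)=\check u+\check v\qquad\text{for all } u,v\in\mathcal U. \tag{2}$$

Choose a dense sequence $u_j$ in $\mathcal U$, and put $u^*=\sum_j c_ju_j$, where $c_j>0$ and $\sum_j c_j\|u_j\|<\infty$. By (2) and (E1), $\check u^*=\sum_j c_j\check u_j$. Hence a measure optimal for $u^*$ is optimal for every member of $\mathcal U$. Let $\mathcal M(x)$ denote the set of such measures with barycenter $x$.

A *$\mathcal U$-face* is a set obtained from $K$ by finitely many operations $B\mapsto\operatorname{argmin}_B u$ with $u\in\mathcal U$. A *cell* is a $\mathcal U$-face on which $u^*$ agrees with an affine function.

**Lemma 1.**

*(a) If $B$ is a $\mathcal U$-face and $x\in\operatorname{conv}(B)$, every measure in $\mathcal M(x)$ is carried by $B$.*

*(b) Every measure on a cell is optimal for all members of $\mathcal U$ at its barycenter. Every member of $\mathcal U$ is affine on every cell.*

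*(c) Each $x\in X$ lies in the relative interior of the convex hull of a unique cell $A(x)$. This cell is contained in every $\mathcal U$-face whose convex hull contains $x$.*

*(d) If $A$ is a cell and $G$ is a nonempty face of $\operatorname{conv}(A)$, then $G\cap A$ is a cell with convex hull $G$.*

*Proof.* (a) Suppose the claim holds for $B'$, and let $B=\operatorname{argmin}_{B'}u$. A measure $\mu\in\mathcal M(x)$ is carried by $B'$, and $\int u\,d\mu=\check u(x)\le\min_{B'}u$. It is therefore carried by $B$. The claim follows by induction.

(b) Let $\mu$ be a measure on a cell, with barycenter $x$. By (a), a member of $\mathcal M(x)$ is carried by the same cell, so it gives $u^*$ the same integral as $\mu$ does. Thus $\mu\in\mathcal M(x)$. In particular $\int u\,d\mu$ depends only on the barycenter, which makes $u$ affine on the cell.

(c) Among the $\mathcal U$-faces whose convex hull contains $x$, choose $B$ of least dimension. Then $x$ is in the relative interior of $\operatorname{conv}(B)$, since otherwise a supporting affine function would lower the dimension. Let $\ell$ be an affine function supporting $\operatorname{convenv}(u^*,B)$ at $x$. The set $A=\operatorname{argmin}_B(u^*-\ell)$ is a cell whose convex hull contains $x$. By minimality, $x$ is again in the relative interior.

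For any cell with $x$ in the relative interior of its convex hull, each point of the cell is an atom of some measure on the cell with barycenter $x$. Parts (a) and (b) now give the containment, and hence uniqueness.

(d) Every nonempty face of a finite dimensional compact convex set is reached by finitely many successive minimizations of affine functions. ∎

The cells are refined to simplices by the usual pulling construction. We give the proof because they need not be polytopes.

**Lemma 2.** *Let $\gamma$ be continuous on $K$ and affine on each cell. Order $K$ by the value of $\gamma$, breaking ties lexicographically by the coordinates. There is a triangulation of $X$ with the following property. If $v_0<\dots<v_r$ is the carrier of $x$, these points lie in $A(x)$, and each $v_j$ is the last point of a cell containing $v_0,\dots,v_j$.*

*Proof.* Every cell has a last point, which is an extreme point of its convex hull. We define a measure $\mu_x$ by induction on $\dim A(x)$. If $A(x)=\{x\}$, let $\mu_x=\delta_x$. Otherwise let $t$ be the last point of $A(x)$, and let $x'$ be the point at which the ray from $t$ through $x$ leaves $\operatorname{conv}(A(x))$. Write $x=\lambda t+(1-\lambda)x'$ and set

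$$\mu_x=\lambda\delta_t+(1-\lambda)\mu_{x'}.$$

By Lemma 1(c) and (d), $\operatorname{conv}(A(x'))$ is a proper face of $\operatorname{conv}(A(x))$. It does not contain $t$, since it does not contain $x$.

We claim that if $\nu$ is a measure on the support of $\mu_x$, with barycenter $y$, then $\mu_y=\nu$. If $\nu(t)=0$ this follows by induction, and if $\nu(t)=1$ it holds because $t$ is extreme. In the remaining case write $\nu=\nu(t)\delta_t+(1-\nu(t))\nu'$, and let $y'$ be the barycenter of $\nu'$. By induction $\mu_{y'}=\nu'$.

Lemma 1 gives $\operatorname{supp}\nu\subseteq A(y)\subseteq A(x)$, so $t$ is the last point of $A(y)$. The ray from $t$ through $y$ stays in $\operatorname{conv}(A(y))$ up to $y'$. It cannot stay beyond $y'$, because then the face $\operatorname{conv}(A(x'))$ would contain $t$. Hence $\mu_y=\nu$.

The claim shows that the supports of the measures $\mu_x$ are affinely independent and form a triangulation. The stated property follows from the construction. ∎

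These lemmas give a converse to the common triangulation condition of Meyer and Floudas (2005, Proposition 2), in a form valid for all continuous functions.

**Proposition 1.** *Let $\Gamma$ be a family of continuous functions $g:X\times Y_g\to\mathbb R$, where $X$ and the $Y_g$ are compact and convex. The following are equivalent.*

*(i) For all $g_1,\dots,g_m\in\Gamma$, repetitions allowed, the envelope of $\sum_j g_j(x,y_j)$ is $\sum_j\check g_j(x,y_j)$.*

*(ii) There is a triangulation $T$ of $X$ such that $\check g=\operatorname{convenv}(g,\Delta\times Y_g)$ on $\operatorname{conv}(\Delta)\times Y_g$ for all $g\in\Gamma$ and $\Delta\in T$.*

*Proof.* Assume (ii), and let $\Delta$ be the carrier of $x$. Each $g_j$ has an optimal measure on $\Delta\times Y_{g_j}$. These measures have the same marginal on $\Delta$, given by the barycentric coordinates of $x$. Joining them conditionally independently proves (i). This is the argument behind Rikun's result.

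Assume (i). Let $\mathcal U$ be the closed convex cone on $K=X$ generated by the affine functions and the functions

$$u_{g,\ell}(x)=\min_y\,[g(x,y)+\ell(y)],\qquad g\in\Gamma,\ \ell\text{ linear}.$$

By (E1) and (E2), it satisfies (2). Apply Lemma 2 with $\gamma=0$. For $x\in\operatorname{conv}(\Delta)$, Lemma 1(b) gives $\operatorname{convenv}(u_{g,\ell},\Delta)|_x=\check u_{g,\ell}(x)$. By (E2), the two functions of $y$ in (ii) have the same minimum after the addition of any $\ell$. They are equal by (E4). ∎

*Example 1.* On the unit disc, $u(s,t)=-2s^2-t^2$ has envelope $t^2-2$. The optimal measures are carried by the endpoints of horizontal chords, and these chords define the triangulation. Thus infinite triangulations are needed even for one concave quadratic function.

## 3. Construction of ordered triangulations

An *ordered triangulation* is a triangulation together with a linear order of its vertices. Suppose that one is given on each domain. Let $x$ have carrier $v_0<\dots<v_r$ and barycentric coordinates $\lambda_0,\dots,\lambda_r$. For $\tau\in[0,1)$ put

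$$\Phi_\tau(x)=v_j\quad\text{if}\quad \lambda_0+\dots+\lambda_{j-1}\le\tau<\lambda_0+\dots+\lambda_j .$$

The *staircase interpolant* of a term $f$ is

$$L_Tf(x_1,\dots,x_k)=\int_0^1 f\big(\Phi_\tau(x_1),\dots,\Phi_\tau(x_k)\big)\,d\tau. \tag{3}$$

It interpolates $f$ affinely on the staircase triangulation of each product of simplices. The integrand is a step function with at most $1+\sum_i\dim X_i$ steps, where $X_i$ is the domain of $x_i$. The law of $(\Phi_\tau(x_1),\dots,\Phi_\tau(x_k))$ for uniform $\tau$ is called the *staircase measure*. Its barycenter is $x$, so $\check f\le L_Tf$.

A function on a polytope is *edge-concave* if it is concave on every segment parallel to an edge. Such a function attains its minimum at a vertex (Tardella, 2003). We use the word in this sense, which is stronger than having a vertex polyhedral envelope.

**Theorem 1.** *A family $\Gamma$ of terms is sum decomposable if and only if the domains have ordered triangulations such that*

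$$\check f=L_Tf\qquad\text{for every } f\in\Gamma. \tag{4}$$

*If the domains are polytopes and the terms are edge-concave, each triangulation can be taken to be regular, with the vertices of the polytope as its vertex set.*

If (4) holds, every $\Gamma$-sum satisfies

$$\sum_j\check f_j\le\check F\le L_TF=\sum_jL_Tf_j=\sum_j\check f_j,$$

which proves sufficiency. For the rest of this section, $\Gamma$ is sum decomposable. The triangulations are obtained in five steps.

- **Step 1:** Enlarge the family and discard the points that do not affect envelopes.
- **Step 2:** Show that, within a cell, variables interact through finitely many values.
- **Step 3:** Orient the cells whose interaction is one dimensional.
- **Step 4:** Use the orientations to order and triangulate every cell.
- **Step 5:** Prove that the staircase measure is optimal.

### 3.1. Step 1: closure of the family

**Lemma 3.** *There are compact sets $K_X\subseteq X$ with $\operatorname{conv}(K_X)=X$, and a class $\mathcal C$ of continuous functions on their finite products, with the following properties.*

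*(a) On each product, $\mathcal C$ is a closed convex cone that contains the affine functions and on which envelopes add. The class is closed under permuting variables and introducing dummy variables.*

*(b) Let $\mathcal U_X$ consist of the members of $\mathcal C$ defined on $K_X$. The class $\mathcal C$ is closed under fixing a variable at a point of $K_X$, and under minimizing a variable over a $\mathcal U_X$-face.*

*(c) The restriction of each $f\in\Gamma$ belongs to $\mathcal C$ and has the same envelope as $f$.*

*If the domains are polytopes and the terms are edge-concave, $K_X$ is the vertex set of $X$.*

*Proof.* Let $\mathcal C^0$ consist of the uniform limits, on products of domains, of the functions

$$x\mapsto\min_y\,[\,qF(x,y)+\ell(x,y)\,].$$

Here $F$ is a $\Gamma$-sum, $q\ge0$ is rational, $\ell$ is affine, and $y$ is a possibly empty list of variables. Two such functions can be added by repeating terms and keeping their auxiliary variables separate. By (1), (E1) and (E2), the class $\mathcal C^0$ has the properties in (a). It is also closed under minimizing a variable over its domain.

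Let $K_X$ be the closure of the set of points that are the unique minimizer of some member of $\mathcal C^0$ defined on $X$. Take $f\in\mathcal C^0$. The concave function $\ell\mapsto\min(f+\ell)$ is differentiable at almost every linear $\ell$, and there $f+\ell$ has a unique minimizer. Minimizing over all variables but one shows that each component of this minimizer lies in the corresponding $K_X$. By continuity, restriction to the sets $K_X$ leaves $\min(f+\ell)$ unchanged for every $\ell$. By (E4) it leaves $\check f$ unchanged. In particular $\operatorname{conv}(K_X)=X$.

We next use a penalty argument. For continuous $f$ and $u$ and compact $B$,

$$\min_{y\in B}\big[f(x,y)+t\,(u(y)-\min\nolimits_Bu)\big]\ \uparrow\ \min_{y\in\operatorname{argmin}_Bu}f(x,y)\qquad(t\to\infty). \tag{5}$$

The limit is continuous, so convergence is uniform by Dini's theorem. Taking $B=X$ shows that $\mathcal C^0$ is closed under fixing a variable at a unique minimizer. By uniform continuity, the same holds at any point of $K_X$. Consequently, when the other variables are fixed in their sets $K_{X'}$, minimization over $X$ and over $K_X$ give the same value.

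Let $\mathcal C$ be the uniform closure of the restrictions of members of $\mathcal C^0$. The preceding observations prove (a), (c), and closure under fixing and under minimization over $K_X$. Induction using (5) extends the last property to every $\mathcal U_X$-face.

Finally, edge-concavity is preserved by the operations defining $\mathcal C^0$. In that case every unique minimizer is a vertex, and every vertex is the unique minimizer of an affine function. ∎

From now on functions are defined on products of the sets $K_X$. Section 2 applies to each cone $\mathcal U_X$, and we usually omit the subscript. By Lemmas 1(b) and 3(b), every member of $\mathcal C$ is affine in each variable separately on a product of cells.

### 3.2. Step 2: finiteness of interactions

An *increment* is a function

$$g(s)=h(s,c)-h(s,d),$$

where $h\in\mathcal C$ has two variables and $c,d$ lie in a common cell. Increments are continuous, and they are affine on every cell.

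**Lemma 4.** *An increment takes only finitely many values on each cell.*

*Proof.* Let $A$ be a cell, and let $A'$ be a cell containing $c$ and $d$. On $A\times A'$ write

$$h(s,y)=\alpha(s)+\langle p(s),y\rangle,$$

where $\alpha$ and $p$ are affine and $p$ takes values in the linear space $W$ parallel to the affine hull of $A'$. It suffices to show that $p(A)$ is finite.

Put $\psi(q)=\min_{y\in A'}\langle q,y\rangle$. For $b\in A$, the function $s\mapsto\min_{y\in A'}[h(s,y)-\langle p(b),y\rangle]$ belongs to $\mathcal U$. Therefore

$$\varphi_b(s)=\psi\big(p(s)-p(b)\big)$$

is affine on $A$.

Let $a,b\in A$ and $q=p(a)-p(b)$. Since $\psi$ is Lipschitz, the uniform norm of $\varphi_a-\varphi_b$ on $A$ is at most a constant times $|q|$. The affine functions on $A$ form a finite dimensional space, so the same is true of its Lipschitz constant. Thus, with $C>0$ independent of $a$ and $b$,

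$$-\psi(q)-\psi(-q)=(\varphi_a-\varphi_b)(a)-(\varphi_a-\varphi_b)(b)\le C\,|q|\,|a-b|.$$

The left side is the width of $A'$ in the direction $q\in W$. It is at least $\kappa|q|$ for a constant $\kappa>0$. Hence $p(a)\ne p(b)$ implies $|a-b|\ge\kappa/C$. So $p$ is locally constant on the compact set $A$. ∎

The *rank* of a cell $A$ is the dimension of the space spanned by the increments on $A$, modulo constants. A basis of increments defines an affine map $\pi_A$ on $A$, and every increment on $A$ is an affine function of $\pi_A$. By Lemma 4, $\operatorname{conv}(\pi_A(A))$ is a polytope.

### 3.3. Step 3: orientation

A cell $E$ of rank one is called *elementary*. It has an affine function $\theta_E:E\to[0,1]$, attaining $0$ and $1$, such that every increment on $E$ is an affine function of $\theta_E$. The only other choice is $1-\theta_E$. Choosing between them *orients* $E$. A pair $(c,d)$ in $E$ with $\theta_E(c)=0$ and $\theta_E(d)=1$ is a *directed pair*.

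Let $(c,d)$ be a directed pair of $E'$, and put $g=h(\cdot,c)-h(\cdot,d)$. If $a$ and $s$ lie in a common cell, then $y\mapsto h(s,y)-h(a,y)$ is an increment. Interpolating it on $E'$ gives

$$h(s,y)-h(a,y)=h(s,c)-h(a,c)-\theta_{E'}(y)\,\big(g(s)-g(a)\big),\qquad y\in E'. \tag{6}$$

In particular, if $(a,b)$ is a directed pair of $E$, then on $E\times E'$ the function $h$ is an affine function plus $\delta\,\theta_E(s)\theta_{E'}(y)$, where

$$\delta=h(a,c)+h(b,d)-h(a,d)-h(b,c). \tag{7}$$

**Lemma 5.** *The elementary cells of all the domains can be oriented so that $\delta\le0$ for every $E$, $E'$ and $h\in\mathcal C$.*

*Proof.* Start with arbitrary orientations. Form a graph on the elementary cells, with loops and parallel arcs allowed. For each $h$ with $\delta\ne0$, join $E$ to $E'$ by an undirected arc carrying the sign of $\delta$. Reversing exactly one end of an arc changes its sign.

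It suffices to show that every closed walk has an even number of positive arcs. Indeed, we can then choose a root in each component and reverse the cells reached from it through an odd number of positive arcs.

Suppose that a closed walk $E_1,\dots,E_m,E_1$, with functions $h_1,\dots,h_m$, has an odd number. Traversing it three times, we may assume $m\ge3$. Take distinct variables $x_1,\dots,x_m$, with indices read cyclically, and consider

$$F=\sum_{i=1}^m h_i(x_i,x_{i+1})+\sum_{i=1}^m u^*(x_i).$$

Take an optimal measure for $F$ at a point whose $i$th component is the midpoint of a directed pair of $E_i$. By (E3) it is optimal for every summand. By Lemma 1(a) it is carried by $\prod_iE_i$. Each random variable $\theta_i=\theta_{E_i}(x_i)$ has mean $1/2$, so

$$0\le\mathbb E[\theta_i\theta_{i+1}]\le\tfrac12 .$$

Both bounds are attained by coupling the two directed pairs, and optimality for $h_i$ forces the appropriate one.

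On a negative arc the expectation is $1/2$, so $\theta_i=\theta_{i+1}\in\{0,1\}$ almost surely. On a positive arc it is $0$. Then $\theta_i+\theta_{i+1}\le1$ almost surely, with equality because the mean is $1$, and so $\{\theta_i,\theta_{i+1}\}=\{0,1\}$. An odd number of changes around a cycle is impossible. ∎

Fix these orientations. Let $\mathcal G$ be the set of increments $h(\cdot,c)-h(\cdot,d)$ for which $(c,d)$ is a directed pair. On each $K_X$ define a preorder by

$$a\preceq b\quad\Longleftrightarrow\quad g(a)\le g(b)\ \text{ for all } g\in\mathcal G \text{ defined on } K_X.$$

By Lemma 5, every directed pair $(a,b)$ satisfies $a\preceq b$.

### 3.4. Step 4: triangulation of the cells

We shall twice use the following observation.

**(P)** If every edge of a polytope joins coordinatewise comparable vertices, the polytope has a coordinatewise greatest vertex.

To see this, take a vertex maximizing the sum of the coordinates. Every edge leaving it has a nonpositive direction, and these directions generate a cone containing the polytope translated by that vertex.

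**Lemma 6.** *Let $A$ be a cell.*

*(a) For $g\in\mathcal G$ and $t\in\mathbb R$, the indicator function of $\{g>t\}$ is affine on $A$.*

*(b) If $a,b\in A$ and $a\preceq b\preceq a$, then every increment has the same value at $a$ and $b$.*

*(c) The cell $A$ has a greatest element for $\preceq$.*

*Proof.* (a) Let $g$ arise from $h$ and a directed pair $(c,d)$ of $E'$. Fix $a\in A$. By (6), for $s\in A$,

$$\min_{y\in E'}\big[h(s,y)-h(a,y)+t\,\theta_{E'}(y)\big]=h(s,c)-h(a,c)+\min\{0,\ t+g(a)-g(s)\}.$$

The last two summands in the bracket are affine on $E'$, so the left side belongs to $\mathcal U$. Hence $\min\{0,t-g\}$ is affine on $A$ for every $t$. Since $g(A)$ is finite, a sufficiently small forward difference quotient in $t$ is the required indicator.

(b) Consider $h(\cdot,c)-h(\cdot,d)$ with $c,d$ in a cell $A'$. The increment $e(y)=h(a,y)-h(b,y)$ is an affine function of $\pi_{A'}(y)$. The preimage in $A'$ of an edge of $\operatorname{conv}(\pi_{A'}(A'))$ is an elementary cell. Its directed pairs map to the endpoints of that edge. By hypothesis, $e$ has equal values on each directed pair. The graph of a polytope is connected, so $e$ is constant on $A'$. Thus $e(c)=e(d)$, as required.

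(c) Let $\chi_A:A\to\{0,1\}^N$ list the distinct restrictions to $A$ of the indicators in (a). There are finitely many, because they are constant on the fibers of $\pi_A$. The map $\chi_A$ is affine, and

$$a\preceq b\quad\Longleftrightarrow\quad\chi_A(a)\le\chi_A(b)\qquad(a,b\in A).$$

By (b), a cell contained in $A$ on which $\chi_A$ takes exactly two values is elementary. Its two values are comparable, since they are the images of a directed pair. An edge of a $0/1$-polytope contains only two $0/1$ points, so this applies to the preimage of every edge of $\operatorname{conv}(\chi_A(A))$. Now use (P). ∎

On each $K_X$, choose a dense sequence $g_j$ in $\mathcal G$ and form a uniformly convergent sum $\gamma=\sum_j c_jg_j$ with $c_j>0$. If $\mathcal G$ is empty, take $\gamma=0$. This function is affine on cells. Moreover, $a\preceq b$ and $\gamma(a)\ge\gamma(b)$ together imply $b\preceq a$.

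Give $X$ the order and triangulation of Lemma 2. By Lemma 6(c), the last point of each cell is a greatest element for $\preceq$. Therefore every carrier $v_0<\dots<v_r$ satisfies

$$v_0\preceq\dots\preceq v_r. \tag{8}$$

### 3.5. Step 5: optimality of the staircase measure

**Lemma 7.** *Every $F\in\mathcal C$ satisfies $\check F=L_TF$.*

*Proof.* Fix $x=(x_1,\dots,x_n)$, and put $A_i=A(x_i)$ and $A=\prod_iA_i$. Applying (E3) to $F+\sum_iu^*(x_i)$ shows that $F$ has an optimal measure at $x$ carried by $A$. Let $\chi=(\chi_{A_1},\dots,\chi_{A_n})$, extended affinely to $\operatorname{conv}(A)$, and let $V=\chi(A)$.

We first reduce to the finite set $V$. Fix $o\in A$. The function

$$\ell(a)=\sum_iF(o_1,\dots,o_{i-1},a_i,o_{i+1},\dots,o_n)$$

is affine on $A$. Suppose that $a_i$ is replaced by a point of $A_i$ with the same value of $\chi_{A_i}$. By Lemma 6(b), the resulting change in $F$ is unaffected by moving any other component within its cell. It therefore equals the change in $\ell$. It follows that

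$$F=\ell+\tilde F\circ\chi\quad\text{on }A$$

for some $\tilde F:V\to\mathbb R$. With $z=\chi(x)$, we obtain

$$\check F(x)\ge\ell(x)+\operatorname{convenv}(\tilde F,V)\big|_z. \tag{9}$$

The faces of the regular subdivision induced by $\tilde F$ are the convex hulls of the sets $\operatorname{argmin}_V(\tilde F+\eta)$, with $\eta$ linear. We claim that every edge $\{p,q\}$ of this subdivision joins comparable points.

For the corresponding $\eta$, the function $G=F-\ell+\eta\circ\chi$ agrees on $A$ with a member of $\mathcal C$. Its set of minimizers on $A$ is $\chi^{-1}\{p,q\}$. Choose $a,b\in A$ with images $p,q$, and write $p_i,q_i$ for the images of $a_i,b_i$.

Suppose $p_i\ne q_i$. Minimizing $G$ over the other variables in their cells shows that $\chi_{A_i}^{-1}\{p_i,q_i\}$ is a cell. It is elementary, so either $(a_i,b_i)$ or $(b_i,a_i)$ is a directed pair.

If $p$ and $q$ were incomparable, there would be $i\ne j$ for which $(a_i,b_i)$ and $(b_j,a_j)$ are directed pairs. Minimize $G$ over the remaining variables in their cells, obtaining a function $h$ of two variables. Then $h(a_i,a_j)=h(b_i,b_j)=\min_AG$, while $h(a_i,b_j)$ and $h(b_i,a_j)$ are strictly larger. The coefficient (7) for these directed pairs is positive, contrary to Lemma 5. This proves the claim.

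By (P), every face of the subdivision has a greatest vertex. Take a face containing $z$, and write $z$ as a convex combination of its greatest vertex and a point of a proper face. Repeating this gives an optimal measure for $\tilde F$ at $z$ whose support is a chain.

A measure on a chain of $0/1$ vectors is determined by its barycenter, because the events that the various coordinates equal $1$ are nested. By (8), the image under $\chi$ of the staircase measure at $x$ is also carried by a chain, and its barycenter is $z$. The two measures coincide. Hence $L_TF(x)$ equals the right side of (9). Since $\check F\le L_TF$, the lemma follows. ∎

*Proof of Theorem 1.* Lemmas 7 and 3(c) give (4). In the edge-concave case, $K_X$ is the vertex set of $X$, and the cells are the vertex sets of the faces of the regular subdivision induced by $u^*$. Lemma 2 produces a pulling refinement of this subdivision, and such refinements are regular (De Loera et al., 2010, Section 4.3). ∎

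*Example 2.* The term $xy$ on $[0,1]^2$ satisfies Proposition 1. With one domain it does not satisfy Theorem 1, since its optimal measure at the center couples opposite endpoints. Accordingly, the envelope of $x_1x_2+x_2x_3+x_1x_3$ at $(\frac12,\frac12,\frac12)$ is $\frac12$, whereas the sum of the envelopes is $0$. If the arguments belong to two different copies of the interval, these can be ordered oppositely, and the family is sum decomposable.

## 4. Decompositions over polytopes and hyperrectangles

For edge-concave terms the classification is finite. The interpolant (3) depends on the order only through the induced orientation of the edges of $T$, and it is unchanged when all orientations are reversed.

**Corollary 1.** *Let a polytope $X$ of positive dimension be the only domain. The maximal sum decomposable families of continuous edge-concave terms correspond bijectively to the regular triangulations of the vertex set of $X$ equipped with an acyclic orientation of their edges, up to reversal of all the edges.*

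*Proof.* Let $\mathcal F(T,<)$ consist of the edge-concave terms satisfying (4). By Theorem 1 these families are sum decomposable, and every sum decomposable family of edge-concave terms lies in one of them. It remains to show that $\mathcal F(T,<)\subseteq\mathcal F(T',<')$ forces $T=T'$, with equal or opposite orientations.

Let the heights $w$ induce $T$, and let $r(v)$ be the position of $v$ in the order. On the vertices of $X^2$ put

$$f(x,y)=M\big(w(x)+w(y)\big)-r(x)r(y),$$

and extend $f$ by its concave envelope. For large $M$, the induced subdivision is obtained by refining each product of two simplices of $T$ with the heights $-r(x)r(y)$ (De Loera et al., 2010, Section 2.3). By the strict rearrangement inequality, the staircase measure is then the unique optimal measure on the vertices at every point. Thus $f\in\mathcal F(T,<)$.

If also $f\in\mathcal F(T',<')$, the two systems of staircase measures agree. Their marginals give $T=T'$. Evaluation at the midpoints of two edges shows that the relative orientation of these edges is the same in both systems. ∎

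*Example 3.* A simplex with $m\ge2$ vertices has $m!/2$ maximal families. A triangulation of a convex $m$-gon is regular and has $2\cdot3^{m-2}$ acyclic orientations. Hence a square has $18$ maximal families and a pentagon has $135$.

We turn to scalar variables and arbitrary continuous terms. The vertex set of a triangulation of $[0,1]$ is a closed set $K$ containing $0$ and $1$. Its edges correspond to the components of $[0,1]\setminus K$, which we call *gaps*. Theorem 1 takes the following form.

**Corollary 2.** *With $[0,1]$ as the only domain, a family of continuous terms is sum decomposable if and only if there are a closed set $K\subseteq[0,1]$ containing $0$ and $1$, and a direction on each gap, such that every envelope is given by (3) with the following rule. If $x\in K$, then $\Phi_\tau(x)=x$. If $x=(1-\lambda)a+\lambda b$ lies in a gap directed from $a$ to $b$, then $\Phi_\tau(x)=a$ for $\tau<1-\lambda$ and $\Phi_\tau(x)=b$ otherwise.*

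The families recalled in the introduction correspond to the choices in Table 1. In each case a term must also lie above its interpolant.

**Table 1.** Known sum decomposable families

| $K$ | Direction of the gaps | Restriction of a term to $K^k$ |
|---|---|---|
| $[0,1]$ | no gaps | convex |
| $\{0,1\}$ | upward | submodular |
| $\{0,\frac1N,\dots,1\}$ | all upward | $L^\natural$-convex |
| $\{0,\frac12,1\}$ | away from $\frac12$ | bisubmodular |
| $\{0,c,1\}$ | away from $c$ | skew bisubmodular |

In branch and bound, exactness is wanted on every box that branching can create. For analytic terms this leaves two possibilities. A *slice* of a term is obtained by fixing some variables and listing the others in any order. A term is *submodular* for a linear order $<^*$ on $[0,1]$ if every bivariate slice satisfies

$$h(a,c)+h(b,d)\le h(a,d)+h(b,c)\qquad\text{whenever } a<^*b,\ c<^*d. \tag{10}$$

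**Corollary 3.** *Let each member of $\Gamma$ be real analytic in a neighborhood of a unit cube, and suppose that some member is not a sum of univariate functions. Equation (1) holds for every $\Gamma$-sum over every box in the unit cube, degenerate boxes included, if and only if one of the following holds.*

*(i) Every member of $\Gamma$ is convex.*

*(ii) Every member of $\Gamma$ is edge-concave, and all are submodular for one linear order of $[0,1]$.*

*Proof.* Condition (i) is clearly sufficient. Under (ii), each envelope over a box is determined by the vertex values. These are submodular when each side is directed by $<^*$, so the envelope is their Lovász extension (Lovász, 1983). This is (4).

For necessity, apply Theorem 1 with all closed subintervals, including points, as domains, and with all restrictions of members of $\Gamma$ as terms. Then (4) holds for every slice on every box.

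Let $h$ be a bivariate slice on $I\times J$. Suppose that $s$ is a vertex in the interior of $I$, and that $\{c,d\}$ is an edge of the triangulation of $J$. An affine function supporting $\check h=L_Th$ at $(s,\frac{c+d}2)$ lies below $h$ and touches it at $(s,c)$ and $(s,d)$. Therefore

$$\partial_1h(s,c)=\partial_1h(s,d). \tag{11}$$

Since some term is not separable, there are a slice $h_0$ and a point $s_0$ such that $\partial_1\partial_2h_0(s_0,\cdot)$ has a finite zero set $Z$ in $[0,1]$. Suppose that some $f\in\Gamma$ is not convex. Its Hessian has a negative eigenvalue on an open set, so $f$ is nonconvex on a box none of whose sides meets $Z$.

The triangulation of some side $J$ of this box has an edge $\{c,d\}$, since otherwise $\check f=L_Tf=f$ on the box. For $h=h_0$ and this edge, (11) fails at $s_0$. By analyticity it holds only for $s$ in a finite set $Z'$.

Thus an interval $I$ avoiding $Z'$ has no interior vertex, and every univariate slice lies above its chord on $I$. The second derivative of every such slice is nonpositive off $Z'$, and hence everywhere. All members of $\Gamma$ are edge-concave.

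By the last assertion of Theorem 1, we may now triangulate each nondegenerate interval by a single edge. This gives a direction to every pair of distinct points of $[0,1]$. Evaluating (4) at the center of a rectangle proves the inequality in (10) for directed pairs $(a,b)$ and $(c,d)$.

Write $a\preceq b$ if this inequality holds for all bivariate slices and all directed pairs $(c,d)$. This relation is transitive and contains the directed pairs, so it is a total preorder. If $a\preceq b\preceq a$, the inequality is an equality for all $c$ and $d$. Refine the preorder to a linear order $<^*$, and let $a<^*b$ and $c<^*d$. If $(c,d)$ is directed, (10) follows from $a\preceq b$. Otherwise $c\preceq d\preceq c$, and (10) holds with equality by exchanging the two variables. ∎

*Example 4.* The order in (ii) need not be the usual one. For any polynomial $\phi$ and large $M$, the term

$$-\phi(x)\phi(y)-M(x^2+y^2)$$

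is edge-concave on $[0,1]^2$ and submodular when the points are ordered by $\phi$.

## 5. Conclusions

The families of continuous terms on compact convex domains whose envelopes add in every sum have been classified. Such a family determines a triangulation of each domain on which its envelopes are interpolants, and one ordering of the vertices couples all of the variables. Convex functions and Lovász extensions correspond to the finest and the coarsest triangulation of an interval. Among analytic families that are not separable, every nonconvex family that is exact on all subboxes consists of edge-concave functions.

The construction proves existence and does not give an efficient recognition algorithm. Two further questions are the complexity of finding the ordered triangulations from a finite list of terms, and the extension to terms that take the value $+\infty$, which would include constraints.
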